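\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newcounter{theorem}
\newcommand{\theoremhead}[2]{\refstepcounter{theorem}\label{#1}\textbf{Theorem~\thetheorem\ (#2).}}
\newcommand{\one}{\mathbf{1}}
\title{Lossless First-Action Menus Are Undecidable\\ for Stochastic Planning with Two Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite, fully observed Markov decision processes with an unbounded horizon in which each objective has its own rational discount factor. For every pair of distinct discount factors, we prove that it is undecidable whether a first action can be removed without lowering the optimal return for some linear weighting of two objectives. Equality of two Pareto frontiers is undecidable as well, although membership of a point in the achievable set is known to be decidable. The result holds for a fixed model with three binary decision states, where the input is a single transition distribution. It includes the trade-off between discounted reward and probability of failure. The proof shows that the ranking of first actions along the frontier can follow an arbitrary computation. For one given weight and two discount factors written in binary, deciding whether a first action is optimal is EXPTIME-complete. These are limits on exact reasoning, since the worst-case loss can be approximated to any precision. With deterministic transitions and discount factors below one, exact verification is decidable for two objectives, and for any number of objectives whose discount factors are powers of one half.
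\end{abstract}

\section{Introduction}

The objectives of a planning agent often disagree about the value of time. A fleet operator discounts revenue but counts the loss of a vehicle equally whenever it occurs. Two clients of one carrier may differ in how much a delay costs them. If the operator must reserve its initial options before the objectives are weighted, it needs to know which options it can give up without loss under any weighting. \citet{yang} formalized this question through first-action menus. For explicitly layered, finite-horizon models, a menu is lossless exactly when it retains every vertex of a feature polytope, so finitely many test weights settle the matter. We ask whether any exact method can settle it when the horizon is unbounded and the objectives are discounted at different rates.

Earlier work gives reason to expect one. With a common discount factor, the achievable returns form a polytope described by a linear program \citep{cmh}, and the same approach handles several reachability objectives \citep{ekvy}. Finite convex coverage sets rest on this geometry \citep{roijers}. Different discount factors arise in risk-constrained learning \citep{geibel} and in the aggregation of time preferences \citep{pitis}. Stationary policies then cease to suffice, but \citet{fs94,fs95} showed that weighted and constrained problems have optimal policies that are eventually stationary. \citet{cfw} proved that achievability of a given return vector is decidable. On the negative side, planning is undecidable under partial observation \citep{madani}. Under full observation, finding an optimal action for a horizon written in binary is EXPTIME-complete \citep{balaji}, and several objectives that depend on accumulated reward are at least as hard as the Positivity problem for linear recurrences \citep{piribauer}. We know of no earlier undecidability result for comparing the convex frontiers of finite, fully observed models.

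In this paper, we prove that for a fixed list of rational discount factors, menu verification in stochastic models is decidable if and only if all the factors are equal. Two objectives suffice for undecidability, and one of them may be an undiscounted probability. The hard model has three decision states with two actions each, and an episode pays at most one unit of reward. All of its data are fixed except the transition distribution of one first action. It follows that no algorithm decides equality of Pareto frontiers, computes a sufficient finite family of test weights, or distinguishes models that need one first action from models that need all of them. The same construction settles the complexity of the two-term weighted criterion of \citet{fs94}: deciding whether a first action is optimal is EXPTIME-complete when the discount factors are part of the input. We also delimit these results. The loss can always be approximated, and exact verification is decidable for deterministic transitions and discount factors below one, provided there are two objectives or the factors are powers of $1/2$.

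The proof rests on a preference reversal. A choice between the two rewards changes direction at most once, at a time determined by the weights. A three-term filter turns this reversal into an isolated pulse. The Bellman equations carry the pulse backward through a single binary decision, which simulates a Turing machine, and the first actions read the result. Varying the weights therefore runs the machine for every possible number of steps. We use three known ideas along the way. Signed arithmetic is represented by differences of values, as in \citet{akshay}, \citet{balaji} and \citet{vahanwala}. Stacks are encoded as in \citet{siegelmann}. Folding a network into one unit with memory goes back, for threshold units, to \citet{cosnard}. We prove the versions that we need.

\section{Problem Formulation and Frontier Geometry}

\subsection{Discounted Models and First-Action Menus}

A model has a finite state set $S$ and a root $s_0$ that is never re-entered. Each state has a finite nonempty set of actions, and a state with more than one is a \emph{decision state}. An action $a$ at state $s(a)$ has a feature vector $f(a)\in\mathbb{Q}^d$ and a nonnegative transition row $p_a\in\mathbb{Q}^S$ of sum at most one. The missing probability ends the episode. Objective $i$ has a rational discount factor $\gamma_i\in(0,1]$. If some $\gamma_i=1$, we require every policy to end the episode with probability one. Policies may use randomization and history. A policy $\pi$ has feature totals
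\[
z_i(\pi)=\mathbb{E}_\pi\sum_{t\ge0}\gamma_i^t f_i(a_t).
\]

Let $A$ be the set of actions at the root. A menu is a nonempty set $M\subseteq A$. Let $P_M$ be the closure of the set of totals of policies whose first action lies in $M$. This set is compact and convex. Following \citet{yang}, we put $W=[-1,1]^d$ and define
\[
V_M(w)=\max_{z\in P_M}w^\top z,\qquad
L(M)=\max_{w\in W}\bigl(V_A(w)-V_M(w)\bigr).
\tag{1}
\]
We write $V_a$ for $V_{\{a\}}$. The Pareto frontiers of $P_M$ and $P_A$ coincide exactly when $V_M(w)=V_A(w)$ for all $w\ge0$.

\textbf{Definition 1.} A menu is \emph{exact} if $L(M)=0$. \textbf{Verification} at a rational tolerance $\varepsilon\ge0$ asks whether $L(M)\le\varepsilon$. \textbf{Synthesis} asks for an exact menu of minimum cardinality.

For a fixed weight $w$, let $J_t(s)$ be the optimal return collected from time $t$ onward in state $s$, with all discounting measured from time zero. The Bellman equations are
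\[
J_t(s)=\max_{a:\,s(a)=s}\Bigl(\sum_i w_i\gamma_i^tf_i(a)+p_a\cdot J_{t+1}\Bigr).
\tag{2}
\]
For two objectives with unequal factors we write $\gamma_1=\alpha>\beta=\gamma_2$ and $\rho=\beta/\alpha$. We write $x_+=\max(x,0)$, and $\one_s$ is the unit vector of state $s$. Numbers are encoded in binary, and $N$ is the input length. The class $\Pi^0_1$ consists of the complements of recursively enumerable sets. The class $\Sigma^0_2$ consists of the sets defined by an $\exists\forall$ formula over a decidable predicate.

\textbf{Example 1 (A delayed delivery).} A parcel reaches a depot at time $t\ge1$ with probability $2^{-t}$. The depot gives it to one of two clients, earning feature vector $(1,0)$ or $(0,1)$. Then
\[
V_A(w)=\sum_{t\ge1}2^{-t}\max(w_1\alpha^t,\,w_2\beta^t).
\]
This function has a breakpoint at every ratio $w_1/w_2=\rho^t$ with $t\ge1$. The frontier therefore has infinitely many vertices.

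\subsection{Approximation and Eventual Stationarity}

\textbf{Lemma 1 (Computable loss).} The loss $L(M)$ can be computed to any prescribed positive precision, also when the weights are restricted to be nonnegative. Hence verification and equality of the frontiers of $P_M$ and $P_A$ lie in $\Pi^0_1$. If all discount factors are equal, $L(M)$ can be computed exactly.

\emph{Proof.} Truncating after $T$ steps changes all values on $W$ by at most a computable amount that decays geometrically in $T$. This is immediate if every $\gamma_i<1$. Otherwise, let $p$ be the least positive transition or termination probability. Since all policies terminate, the episode ends within $|S|$ steps with probability at least $p^{|S|}$, which gives the bound.

In the truncated model, $P_M$ and $P_A$ are spanned by the totals of finitely many deterministic Markov policies. Its loss is the largest value of finitely many linear programs, one for each policy of the unrestricted model. Thus $L(M)>\varepsilon$ can be confirmed in finite time whenever it holds. With equal discount factors no truncation is needed, because stationary deterministic policies attain every $V_M(w)$ \citep{puterman}. $\square$

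For arbitrary vectors $U_1,U_2\in\mathbb{R}^S$, define the advantages
\[
\Delta_i(a)=f_i(a)+\gamma_i\,p_a\cdot U_i-U_i(s(a)).
\]
By telescoping, the return of any policy from state $s$ at time $t$ in a two-objective model is
\[
w_1\alpha^tU_1(s)+w_2\beta^tU_2(s)
+\mathbb{E}\sum_{\tau\ge t}\bigl(w_1\alpha^\tau\Delta_1(a_\tau)+w_2\beta^\tau\Delta_2(a_\tau)\bigr).
\tag{3}
\]
Call an action \emph{neutral} if both of its advantages vanish. The next lemma is a quantitative form of a result of \citet{fs94}.

\textbf{Lemma 2 (Eventual stationarity).} Let $d=2$ and $\beta<\alpha$. In polynomial time one can compute a stationary deterministic policy $\pi^*$ and a rational $C>0$ with the following property. For all $w_1,w_2>0$, the policy $\pi^*$ attains $J_t$ at every state whenever $C\rho^t\le w_1/w_2$.

\emph{Proof.} Let $U_1$ be the optimal value of objective 1. Let $U_2$ be the optimal value of objective 2 when only actions with $\Delta_1=0$ are allowed. Both are found by linear programming. Every state has a neutral action, and $\pi^*$ selects one. Every other action has $\Delta_1<0$, or has $\Delta_1=0$ and $\Delta_2\le0$. Choose $C>0$ with $C\ge\Delta_2(a)/|\Delta_1(a)|$ whenever $\Delta_1(a)<0$. If $C\rho^t\le w_1/w_2$, every summand in (3) is nonpositive. Under $\pi^*$ every summand is zero. $\square$

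\section{Computation along the Pareto Frontier}

\subsection{From a Preference Reversal to a Recurrence}

\textbf{Definition 2.} A \emph{rectified recurrence} of order $K$ is given by rationals $b_0,\dots,b_K$ and $c_1,\dots,c_K$. Put $b_n=0$ for all other integers $n$. Its solution has $x_n=0$ for $n<0$ and
\[
x_n=\Bigl(b_n+\sum_{i=1}^K c_ix_{n-i}\Bigr)_+\qquad(n\in\mathbb{Z}).
\tag{4}
\]
A \emph{readout} is a sequence $y_n=\sum_{i=1}^K h_ix_{n-i}$ with rational coefficients $h_i$.

The order can be increased by appending zero coefficients. We will represent index $n$ by the interval of weight ratios
\[
I_n=(\rho^{2n+4},\,\rho^{2n+2})\qquad(n\ge0).
\]
These intervals are pairwise disjoint. Statements about $w_1/w_2$ include the condition $w_2\ne0$.

\textbf{Lemma 3 (An isolated pulse).} For $w\in\mathbb{R}^2$, put
\[
u_t=\max(w_1\alpha^t,\,w_2\beta^t),\qquad
\eta_t=u_{t+2}-(\alpha+\beta)u_{t+1}+\alpha\beta u_t.
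\]
Then $\eta_{2n+2}>0$ if $w_1/w_2\in I_n$, and $\eta_{2n+2}=0$ otherwise.

\emph{Proof.} Let $\varphi_t=w_1\alpha^t-w_2\beta^t$, so that $u_t=w_2\beta^t+(\varphi_t)_+$. The filter defining $\eta$ annihilates both $\alpha^t$ and $\beta^t$. In particular $(\alpha+\beta)\varphi_{t+1}=\varphi_{t+2}+\alpha\beta\varphi_t$, and so
\[
\eta_t=(\varphi_{t+2})_++(\alpha\beta\varphi_t)_+-(\varphi_{t+2}+\alpha\beta\varphi_t)_+.
\]
This is positive if $\varphi_t\varphi_{t+2}<0$ and zero otherwise. Since $\varphi_t=\alpha^t(w_1-w_2\rho^t)$, the first case occurs exactly when $\rho^{t+2}<w_1/w_2<\rho^t$. $\square$

\theoremhead{thm:realize}{Recurrences as rankings of first actions} Let $0<\beta<\alpha\le1$ be rational, and let $y^1,\dots,y^k$ be readouts of a rectified recurrence. In polynomial time one can construct a two-objective model with discount factors $\alpha,\beta$ and first actions $a_1,\dots,a_k$ such that:
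\begin{enumerate}
\item There is a function $V^\circ$ such that, for all $w\in W$ and all $j$,
\[
V_{a_j}(w)=
\begin{cases}
V^\circ(w)+\mu(w)\,y^j_n&\text{if }w_1/w_2\in I_n,\\
V^\circ(w)&\text{if there is no such }n,
\end{cases}
\tag{5}
\]
where $\mu(w)>0$ does not depend on $j$.
\item Apart from the root there are two decision states, each with two actions. Only two actions have nonzero features. These features are $(1,0)$ and $(0,1)$, and both actions end the episode. Every policy terminates with probability one.
\item Only the first actions depend on the readouts.
\end{enumerate}

\emph{Proof.} We first describe the model and then solve its Bellman equations.

\emph{Construction.} The states other than the root are
\[
o,\qquad g,\ g',\qquad g_1,\dots,g_{2K+3},\qquad r_0,\dots,r_{2K-1}.
\]
Let $\sigma$ be the uniform distribution on them. State $g$ has two actions that end the episode, with features $(1,0)$ and $(0,1)$. State $g'$ has one action that ends the episode. All actions outside $g$ have zero features.

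For positive rationals $\theta,\kappa,\nu$ to be chosen below, and any list $h=(h_1,\dots,h_K)$, define signed rows
\begin{align*}
D(h)&=\theta\sum_{i=1}^K h_i(\one_{r_{2i-1}}-\one_o),\qquad\quad
R_i=\theta^{-i}(\one_{g_i}-\one_o),\\
B&=\sum_{i=0}^K b_i\theta^{2i}\bigl(R_{2i+3}-(\alpha+\beta)R_{2i+2}+\alpha\beta R_{2i+1}\bigr).
\end{align*}
Table~\ref{tab:rows} lists the remaining transition rows, where $h^j$ is the coefficient list of $y^j$.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
State or action & Transition row\\
\midrule
$o$ & $\sigma$\\
$g_1$ & $\sigma+\theta(\one_g-\one_{g'})$\\
$g_i$ for $i\ge2$ & $\sigma+\theta(\one_{g_{i-1}}-\one_o)$\\
$r_i$ for $i\ge1$ & $\sigma+\theta(\one_{r_{i-1}}-\one_o)$\\
$r_0$, passive action & $\sigma$\\
$r_0$, active action & $\sigma+D(c)+\kappa B$\\
First action $a_j$ & $\sigma+\nu D(h^j)$\\
\bottomrule
\end{tabular}
\caption{Transition rows in Theorem~\ref{thm:realize}.}
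\label{tab:rows}
\end{table}

Each perturbation of $\sigma$ has coordinate sum zero. Choose $\theta$ small, and then $\kappa$ and $\nu$ small, so that every listed row is positive on all non-root states and
\[
\sum_{i=1}^K|c_i|\theta^{2i}<1.
\tag{6}
\]
Polynomial bit length suffices, and only $\nu$ depends on the readouts. Every listed row is a probability distribution that reaches $g$ with positive probability. This proves statements 2 and 3.

\emph{Value differences.} Fix $w\in W$. At most one unit reward is paid, so $|J_t(s)|\le1$. We have $J_t(g)=u_t$, $J_t(g')=0$ and $J_t(o)=\sigma\cdot J_{t+1}$. Put $X_t=J_t(r_0)-J_t(o)$. Subtracting the equation for $o$ from (2) and using induction on $i$ gives
\[
J_t(g_i)-J_t(o)=\theta^iu_{t+i},\qquad
J_t(r_i)-J_t(o)=\theta^iX_{t+i}.
\]
Hence $R_i\cdot J_{t+1}=u_{t+1+i}$, and
\[
B\cdot J_{t+1}=\sum_{i=0}^K b_i\theta^{2i}\eta_{t+2i+2},\qquad
D(h)\cdot J_{t+1}=\sum_{i=1}^K h_i\theta^{2i}X_{t+2i}.
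\tag{7}
\]
The Bellman equation at $r_0$ and time $2m$ now reads
\[
X_{2m}=\Bigl(\kappa\sum_{i=0}^K b_i\theta^{2i}\eta_{2(m+i)+2}
+\sum_{i=1}^K c_i\theta^{2i}X_{2(m+i)}\Bigr)_+\qquad(m\ge0).
\tag{8}
\]
By (6), the right side is a contraction in the supremum norm. So (8) has only one bounded solution.

\emph{Solution.} If $w_1/w_2$ lies in no $I_n$, all the $\eta$ terms in (8) vanish by Lemma 3, and $X_{2m}=0$ for all $m$. If $w_1/w_2\in I_n$, only $\eta_{2n+2}$ is nonzero. In this case
\[
X_{2m}=\kappa\,\eta_{2n+2}\,\theta^{2(n-m)}x_{n-m}.
\tag{9}
\]
Indeed, the right side of (9) vanishes for $m>n$, so it is bounded. Substituting it into (8) gives equation (4) at index $n-m$, multiplied by the positive number $\kappa\eta_{2n+2}\theta^{2(n-m)}$.

Finally, put $V^\circ(w)=\sigma\cdot J_1$. By (7),
\[
V_{a_j}(w)=V^\circ(w)+\nu\sum_{i=1}^K h^j_i\theta^{2i}X_{2i}.
\]
This is (5), with $\mu(w)=\nu\kappa\eta_{2n+2}\theta^{2n}$. $\square$

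Equation (5) accounts for every real weight, including the endpoints of the intervals and weights with negative coordinates. This matters because a single unintended weight could make a menu inexact.

\subsection{One Rectified Recurrence Simulates a Machine}

A \emph{stack machine} has finitely many control states and finitely many binary stacks. In one step it reads its control state and the top of each stack, which is $0$, $1$ or empty. It then deterministically changes control state, and on each stack it pushes a bit, pops an existing bit, or does nothing. Two stacks simulate a Turing machine with constant-factor slowdown. We let halting states idle forever.

Encode a stack with bits $\epsilon_1,\epsilon_2,\dots$, listed from the top, by
\[
v=\sum_i(2\epsilon_i+1)4^{-i}.
\]
Then $v=0$ for the empty stack, $v\in[1/4,1/2)$ if the top bit is $0$, and $v\in[3/4,1)$ if it is $1$. A \emph{configuration vector} consists of the stack codes and the indicators of the control states.

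\textbf{Lemma 4 (Machines as recurrences).} For every stack machine and initial configuration there is a rectified recurrence, of an order $K$ that depends only on the machine, with the following property. Each rational affine function $F$ of the configuration vector has a readout $y$ such that
\begin{enumerate}
\item $y_{(r+1)K}$ is the value of $F$ after $r$ steps, for every $r\ge0$;
\item if $K\nmid n$, then $y_n\le0$, with strict inequality for $n>K$.
\end{enumerate}
For a fixed machine, the recurrence and readout are computable in polynomial time from the initial configuration and $F$.

\emph{Proof.} We write one machine step as a list of gates, place the gates in a single sequence, and then define the readout.

\emph{Gates.} Each gate takes the positive part of a linear combination of the most recent values of \emph{other} gates. The first three gates hold the constant $1$: gate 1 copies gate 3, gate 2 copies gate 1, and gate 3 copies gate 2. They supply all constant terms. The configuration vector occupies the last gates of the list. The gates in between are as follows, for a machine with $p$ stacks.

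For each stack code $v$, compute $(4v-j)_+$ for $j=0,1,2,3$. The difference of the first two indicates a nonempty stack, and the difference of the last two indicates top bit $1$. Thus the indicators of all three possible tops are linear in gate values.

A \emph{case} specifies a control state and $p$ tops. Its indicator $\chi$ is the positive part of the sum of the corresponding $p+1$ indicators minus $p$. For each case and stack, compute $(\psi(v)-4+4\chi)_+$. Here $\psi(v)$ is the update prescribed by that case: $v$ for no change, $(v+2\epsilon+1)/4$ for pushing $\epsilon$, or $4v-2\epsilon-1$ for popping $\epsilon$. This gate equals the new stack code if $\chi=1$ and zero otherwise. Summing these gates, and summing the appropriate case indicators, gives the new configuration vector.

Let there be $m$ gates, and let $\omega_{ij}$ be the coefficient of gate $j$ in gate $i\ne j$. Write $Z_i(r)\in[0,4]$ for the value of gate $i$ in round $r$. Round zero holds the three constants and the initial configuration, with all other gates zero.

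\emph{One sequence.} Put $n_i=10^i$ and $K=10^{m+1}$. For integers $\lambda_i$,
\[
\sum_i\lambda_in_i\equiv0\pmod K\quad\text{and}\quad\sum_i|\lambda_i|\le6
\qquad\Longrightarrow\qquad\text{all }\lambda_i=0.
\tag{10}
\]
Indeed, the sum has absolute value below $K$, so it is zero, and its first nonzero coefficient would be divisible by ten. In particular, the differences $n_i-n_j$ with $i\ne j$ are distinct and nonzero modulo $K$.

Define $x_{rK+n_i}=Z_i(r)$ for $r\ge0$, and let all other terms be zero. For $1\le\ell<K$, put $c_\ell=\omega_{ij}$ if $\ell\equiv n_i-n_j$. Put $c_\ell=-C$ for every other such $\ell$, where $C=4\sum_{i\ne j}|\omega_{ij}|$. Put $c_K=0$. We claim that
\[
x_n=\Bigl(\sum_{\ell=1}^K c_\ell x_{n-\ell}\Bigr)_+\qquad(n\ge K).
\tag{11}
\]

If $n\equiv n_i$, the preceding $K-1$ terms contain the most recent value of each gate $j\ne i$. That value has coefficient $\omega_{ij}$, and the other terms among them are zero. So (11) is the equation of gate $i$.

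Suppose that $n$ is congruent to no $n_i$. The preceding $K-1$ terms then contain all three constant gates. We show that one of them is at a lag that is not a difference. Otherwise
\[
n\equiv n_j+n_{p_j}-n_{q_j},\qquad p_j\ne q_j,\qquad\text{for }j=1,2,3.
\]
Here $q_j\ne j$, since $n\not\equiv n_{p_j}$, so no terms cancel. By (10), the three multisets $\{j,p_j\}$ coincide. This is impossible, because a multiset of size two cannot contain $1$, $2$ and $3$. One constant gate therefore contributes $-C$ to the sum, while all positive contributions total at most $C$. Both sides of (11) are zero.

Setting $b_n=x_n-\sum_\ell c_\ell x_{n-\ell}$ for $0\le n<K$, and $b_K=0$, gives a rectified recurrence with solution $x$.

\emph{Readout.} Write $F=\sum_iF_iZ_i$, using gate 1 for the constant term. Put $h_{K-n_i}=F_i$, and give every other lag the coefficient $-C'$, where $C'=1+4\sum_i|F_i|$. The $K$ terms preceding index $(r+1)K$ contain exactly round $r$. This proves statement 1.

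Let $K\nmid n$. If $n\le n_1$, then $y_n=0$. Otherwise gate 1 occurs among the preceding $K$ terms. Its coefficient is $-C'$ unless $n\equiv n_1-n_i$ for some $i\ne1$. In that event $n>n_2$, so gate 2 occurs as well. Its coefficient is $-C'$, because (10) excludes $n\equiv n_2-n_{i'}$ for every $i'$. In either case $y_n\le-C'+4\sum_i|F_i|=-1$. $\square$

\section{Undecidability of Verification and Synthesis}

\subsection{A Fixed Model with Three Binary Decisions}

Fix a standard enumeration $\mathcal{T}_1,\mathcal{T}_2,\dots$ of Turing machines. The set of $k$ for which $\mathcal{T}_k$ halts on no input is $\Pi^0_1$-complete. The set of $k$ for which it halts on finitely many inputs is $\Sigma^0_2$-complete. Both statements refer to computable many-one reductions \citep{soare}.

\theoremhead{thm:undecidable}{Undecidability with two discount factors} Fix rationals $0<\beta<\alpha\le1$. There is a two-objective model with these discount factors, three binary decision states and first actions $a_0,a_1$, in which everything except the row $p_{a_1}$ is fixed, such that with this row as input:
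\begin{enumerate}
\item Deciding whether $\{a_0\}$ is exact is $\Pi^0_1$-complete. So is deciding whether $P_{\{a_0\}}$ and $P_A$ have the same Pareto frontier.
\item Deciding whether $a_0$ is optimal at $(\lambda,1)$ for all sufficiently small $\lambda>0$ is $\Sigma^0_2$-complete.
\end{enumerate}
Every episode in this model pays at most one unit of reward.

\emph{Proof.} Membership in statement 1 is Lemma 1. For statement 2, Lemma 2 and backward induction decide optimality at any rational $\lambda>0$. By continuity, the property says that there is an integer $m\ge1$ such that $a_0$ is optimal at every rational $\lambda\in(0,1/m)$. This is a $\Sigma^0_2$ condition.

For hardness, fix a machine with four stacks that uses the first two to run all $\mathcal{T}_j$ on all inputs in dovetailed fashion. Whenever it finds a new input on which $\mathcal{T}_j$ halts, it \emph{announces} $j$. To do so, it places $j$ ones on stack 3 and $2j$ ones on stack 4, enters a designated control state for one step, and then clears these two stacks.

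Put $q_j=4^{-j}$. In the designated state, during an announcement of $j$, the stack codes satisfy $1-v_3=q_j$ and $1-v_4=q_j^2$. Let $\chi$ be the indicator of that state, and define
\[
F^{(k)}=2q_k(1-v_3)-(1-v_4)-\tfrac12q_k^2-(1-\chi).
\tag{12}
\]
If $\chi=0$, then $F^{(k)}<0$, since $2q_k\le1/2$. If $\chi=1$ and $j$ is being announced, then
\[
F^{(k)}=\tfrac12q_k^2-(q_j-q_k)^2.
\]
For $j\ne k$ we have $|q_j-q_k|\ge3q_k/4$, so this is positive exactly when $j=k$.

Lemma 4 gives one recurrence for this machine and a readout $y$ for each $F^{(k)}$. The number of positive terms of $y$ equals the number of inputs on which $\mathcal{T}_k$ halts. Apply Theorem~\ref{thm:realize} with the zero readout for $a_0$ and with $y$ for $a_1$. Only $p_{a_1}$ depends on $k$.

By (5), $a_1$ is strictly better than $a_0$ exactly when $w_1/w_2\in I_n$ for some $n$ with $y_n>0$. Each $I_n$ contains the ratio of a positive weight $(\lambda,1)\in W$. Hence both properties in statement 1 hold if and only if $\mathcal{T}_k$ halts on no input. The intervals $I_n$ converge to zero, so the property in statement 2 holds if and only if $\mathcal{T}_k$ halts on finitely many inputs. $\square$

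\textbf{Corollary 1 (Discount dichotomy).} Fix rational discount factors $\gamma_1,\dots,\gamma_d\in(0,1]$ and a rational tolerance $\varepsilon\ge0$. Verification in stochastic models is decidable if all the factors are equal, and is $\Pi^0_1$-complete otherwise.

\emph{Proof.} The upper bounds are Lemma 1. If two factors differ, use Theorem~\ref{thm:undecidable} on those two objectives and set all other features to zero. Give $a_1$ the feature vector $(0,\varepsilon)$, which adds $\varepsilon w_2$ to its value. If no $y_n$ is positive, the loss of $\{a_0\}$ is at most $\varepsilon$. If $y_n>0$, the loss exceeds $\varepsilon$ at $(\lambda,1)$ for every $\lambda\in I_n$. $\square$

Corollary 1 concerns an exact comparison with $\varepsilon$. By Lemma 1, distinguishing $L(M)\le\varepsilon$ from $L(M)\ge\varepsilon'$ is decidable whenever $\varepsilon'>\varepsilon$.

\subsection{Minimum Menus and Test Weights}

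\textbf{Corollary 2 (No effective synthesis or testing).} Fix two distinct rational discount factors in $(0,1]$, and consider stochastic models with two objectives.
\begin{enumerate}
\item For each $m\ge2$, no algorithm distinguishes models with $m$ first actions whose minimum exact menu has size $1$ from those in which it has size $m$.
\item No algorithm produces, for each model, a finite set of rational weights on which agreement of $V_M$ and $V_A$ implies exactness.
\item No computable positive rational function of $N$ is a lower bound on every nonzero loss.
\end{enumerate}

\emph{Proof.} For statement 1, add unused gates in Lemma 4 so that $K\ge m$. Take the readout $y$ from Theorem~\ref{thm:undecidable}. Pad the recurrence with zero coefficients, and give the $m$ first actions the readouts
\[
0,\quad y_n,\quad y_{n-1},\quad\dots,\quad y_{n-m+2}.
\]
If $y$ has no positive term, the action with readout zero is an exact menu by itself. Suppose that $y_{n^*}>0$. Positive terms occur only at multiples of $K$, so the action with shift $j$ is uniquely optimal on $I_{n^*+j}$. The action with readout zero is uniquely optimal on $I_{2K-1}$, by the strict inequality in Lemma 4. All $m$ actions are then needed.

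Values at a rational weight can be compared exactly, using Lemma 2 after changing the signs of features if necessary. A weight with a zero coordinate gives an ordinary single-objective problem. An algorithm as in statement 2 would therefore decide exactness. So would a bound as in statement 3, together with Lemma 1. $\square$

A finite sufficient family of test weights always exists, since one witness for each inexact menu is enough. Corollary 2 shows that it cannot be computed, in contrast to the finite-horizon family of \citet{yang}.

\section{Single Weights and Deterministic Transitions}

Decidability returns if the weight is known. It also returns in two classes of deterministic models. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Model & Question & Complexity\\
\midrule
Equal discount factors & Exactness & Decidable (Lemma 1)\\
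Stochastic, unequal factors & Exactness & $\Pi^0_1$-complete (Corollary 1)\\
Deterministic, $d=2$, factors below $1$ & Exactness & Decidable (Thm~\ref{thm:deterministic})\\
Deterministic, factors in $\{1/2,1/4,1/8,\dots\}$ & Exactness & Decidable (Thm~\ref{thm:deterministic})\\
$d=2$, fixed factors & Optimality at one weight & Polynomial (Thm~\ref{thm:single})\\
$d=2$, factors in the input & Optimality at one weight & EXPTIME-complete (Thm~\ref{thm:single})\\
\bottomrule
\end{tabular}
\caption{Exact first-action problems with one discount factor per objective.}
\label{tab:summary}
\end{table}

\subsection{Planning for a Known Weight}

\theoremhead{thm:single}{Complexity at one weight} Given a stochastic two-objective model, its discount factors in binary, a rational weight and a first action, deciding whether that action is optimal is EXPTIME-complete. Hardness holds with a fixed number of states and three binary decision states. For fixed discount factors the problem is solvable in polynomial time.

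\emph{Proof.} If the factors are equal or a weight coordinate is zero, linear programming solves the problem. Otherwise, change signs of features to make both coordinates positive. Lemma 2 gives $J_T$ for some $T\le\operatorname{poly}(N)/(1-\rho)$. Backward induction then takes $T$ rounds, with numbers of bit length $T\operatorname{poly}(N)$. This is exponential time in general and polynomial time for fixed $\rho$.

For hardness, fix a stack machine that decides an EXPTIME-complete language. Place the input on its first stack, and let $2^P$ bound its running time, where $P\ge1$ is polynomial in the input length. Apply Lemma 4 with $F$ equal to the indicator of the accepting state. The order $K$ is a constant. At $n=(2^P+1)K$, the readout is $1$ if the input is accepted and $0$ otherwise.

Fix any rational $\alpha\in(0,1]$, and put $\rho=1-2^{-P}$ and $\beta=\alpha\rho$. Apply Theorem~\ref{thm:realize} with readouts $0$ and $y$ for actions $a_0$ and $a_1$. The model has a fixed number of states and polynomial bit length.

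The number $\rho^{2n+3}$ is bounded below by a positive constant. Its distance from each endpoint of $I_n$ is at least $\rho^{2n+3}(1-\rho)=\Omega(2^{-P})$. Repeated squaring amplifies rounding errors by a factor $O(n)$, so arithmetic with $O(P)$ bits produces a rational $\lambda\in I_n$ in polynomial time. By (5), $a_0$ is optimal at $(\lambda,1)$ exactly when the input is rejected. Since EXPTIME is closed under complement, hardness follows. $\square$

\subsection{Decidable Classes of Planning Graphs}

A model is deterministic if every transition row is a unit vector. Its actions are then the edges of a graph. When all discount factors are below one, termination can be represented by an absorbing state with zero features.

\theoremhead{thm:deterministic}{Deterministic transitions} In deterministic models with all discount factors below one, exactness of a menu is decidable in each of the following cases:
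\begin{enumerate}
\item There are two objectives, with arbitrary rational discount factors.
\item There are arbitrarily many objectives, and every discount factor is a positive integer power of $1/2$.
\end{enumerate}

\emph{Proof.} Add a second root $s_M$ that has only the actions in $M$. We must compare the values of $s_0$ and $s_M$.

\emph{Two objectives.} By Lemma 1, assume $\beta<\alpha<1$. By changing signs of features, scaling and continuity, it suffices to compare the values at $(\lambda,1)$ for all $\lambda>0$.

Reverse the priorities used in Lemma 2. Let $U_2$ be the optimal value of objective 2, and let $U_1$ be the optimal value of objective 1 when only actions with $\Delta_2=0$ are allowed. Every state has a neutral action. A non-neutral action has $\Delta_2<0$, or has $\Delta_2=0$ and $\Delta_1<0$.

Put $G_s(\lambda)=J_0(s)-\lambda U_1(s)-U_2(s)$. If $s'(a)$ denotes the successor of $a$, then
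\[
G_s(\lambda)=\max_{a:\,s(a)=s}\bigl[\lambda\Delta_1(a)+\Delta_2(a)+\beta\,G_{s'(a)}(\lambda/\rho)\bigr].
\tag{13}
\]
Choose a positive rational $C\ge\max_a|\Delta_1(a)|/(1-\alpha)$, and a positive rational $\delta$ that is at most every nonzero $|\Delta_i(a)|$. By (3), $0\le G_s(\lambda)\le C\lambda$.

For $\lambda<\delta/C$, an action with $\Delta_2<0$ has a bracket of at most $C\lambda-\delta<0$ in (13), so it is not optimal. Writing $\Gamma(\lambda)=\max_sG_s(\lambda)/\lambda$, we obtain $\Gamma(\lambda)\le\alpha\Gamma(\lambda/\rho)$ in this range. Hence $\Gamma(\lambda)\to0$ as $\lambda\to0$, at a computable rate. An action with $\Delta_2=0$ and $\Delta_1<0$ has a bracket of at most $\lambda(\alpha\Gamma(\lambda/\rho)-\delta)$. We can therefore compute a rational $\lambda_0>0$ such that only neutral actions attain (13) when $\lambda\le\lambda_0$.

Let $\mathcal{R}_T(s)$ be the set of states reached from $s$ by exactly $T$ neutral actions. Iterating (13) gives
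\[
G_s(\rho^T\lambda)=\beta^T\max_{s'\in\mathcal{R}_T(s)}G_{s'}(\lambda)
\qquad(\rho\lambda_0<\lambda\le\lambda_0,\ T\ge0).
\tag{14}
\]
If $(U_1,U_2)$ differs at the two roots, their values differ for small $\lambda$, because $G_s(\lambda)=o(\lambda)$. Otherwise we must compare $G_{s_0}$ and $G_{s_M}$.

The pair $(\mathcal{R}_T(s_0),\mathcal{R}_T(s_M))$ determines the next pair, so every pair that ever occurs does so for some $T<4^{|S|}$. By (14), it suffices to compare values for $\lambda\ge\rho^{4^{|S|}}\lambda_0$. On this range, Lemma 2 gives one time after which $\pi^*$ is optimal. Both values are then maxima of computable finite lists of affine functions, and their equality is decidable.

\emph{Powers of one half.} We show that optimal paths follow finitely many patterns. Fix a weight and a root, and order the edges. The optimal infinite paths form a nonempty compact set in the product topology, so there is a lexicographically first one. Put $H=|S|^2+1$, and let $E$ be the set of edges.

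For two paths of length $H$, the difference between their returns when started at time $t$ is a linear combination of $\gamma_1^t,\dots,\gamma_d^t$. It vanishes identically or has at most $d-1$ real zeros. The nonnegative integers thus split into at most $2d|E|^{2H}+1$ intervals on each of which all these differences have constant sign.

Each length-$H$ window of the chosen path is the lexicographically first best path between its endpoints at that time, since otherwise it could be replaced. The windows starting in one interval therefore take at most $|S|^2$ values. We now use the counting argument of \citet{morse}. The number of distinct length-$j$ prefixes of these windows is nondecreasing in $j$ and lies between $1$ and $|S|^2$. It is thus the same for two consecutive lengths $j,j+1\le H$. Within the interval, the length-$j$ window at time $t$ then determines the one at time $t+1$. So the edges used during the interval are eventually periodic, with preperiod and period at most $|S|^2$.

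It follows that for each root we can compute a finite list of patterns
\[
\mathbf{u}_0\,\mathbf{v}_1^{k_1}\,\mathbf{u}_1\cdots\mathbf{v}_m^{k_m}\,\mathbf{u}_m\,\mathbf{v}^{\omega},
\qquad k_1,\dots,k_m\in\mathbb{Z}_{\ge0},
\]
whose instances are paths and include an optimal path for every weight. Here the repeated words are closed walks. Summing geometric series shows that the feature total of each pattern is a vector of rational polynomials in $2^{-k_1},\dots,2^{-k_m}$.

The menu is exact if and only if, for every weight, each pattern instance from $s_0$ is matched or exceeded by a pattern instance from $s_M$. This is a first-order sentence about the ordered real field with a predicate for the integer powers of two. The first-order theory of that structure is decidable \citep{vdd}. $\square$

\section{Structural Extensions and Boundaries}

\subsection{Failure Probabilities and Uncertain Patience}

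Take $\alpha=1$ in Theorem~\ref{thm:undecidable}. Call an episode successful if it ends with the action of feature $(1,0)$, and a failure otherwise. The frontier then records the greatest discounted reward available under each bound on the probability of failure. It is undecidable whether removing a first action changes this curve.

The objectives need not even disagree about rewards.

\textbf{Proposition 1 (One reward and two discount factors).} The completeness statements of Theorem~\ref{thm:undecidable} also hold for models with $f_1=f_2$.

\emph{Proof.} Replace the two actions at $g$. One now pays $(\alpha+\beta)/2$ in both objectives and ends the episode. The other moves to a new state, whose only action pays $1$ in both objectives and ends the episode. Then
\[
J_t(g)=\frac{\alpha+\beta}{2}\,(w_1\alpha^t+w_2\beta^t)+\frac{\alpha-\beta}{2}\,(\varphi_t)_+.
\]
The filter in Lemma 3 annihilates the first term. The pulse is therefore multiplied by the positive constant $(\alpha-\beta)/2$. Values remain bounded, and the proofs of Theorems~\ref{thm:realize} and~\ref{thm:undecidable} apply. $\square$

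This covers a planner who knows the reward function and is unsure which of two discount factors applies. A weight in the simplex is its prior over them.

\subsection{Nearly Equal Weights}

In Theorem~\ref{thm:undecidable}, long computations correspond to weights near the boundary of the simplex. A third objective moves them to the center.

\textbf{Proposition 2 (Interior weights).} Fix rationals $0<\beta<\alpha\le1$ and any neighborhood $\Omega$ of $(1/3,1/3,1/3)$ in the weight simplex. For stochastic models with discount factors $(\alpha,\beta,\alpha)$, it is undecidable whether $V_M=V_A$ throughout $\Omega$.

\emph{Proof.} Give the actions at $g$ the features $(1,0,0)$ and $(0,1,1)$. Then
\[
J_t(g)=w_2\beta^t+w_3\alpha^t+\bigl((w_1-w_3)\alpha^t-w_2\beta^t\bigr)_+.
\]
Thus (5) holds with $(w_1-w_3)/w_2$ in place of $w_1/w_2$. On $\Omega$, this ratio meets $I_n$ for all sufficiently large $n$. In the reduction of Theorem~\ref{thm:undecidable}, the menu $\{a_0\}$ is exact if $\mathcal{T}_k$ halts on no input. It loses value somewhere in $\Omega$ if $\mathcal{T}_k$ halts on every input. Distinguishing these cases, for machines that ignore their input, is the halting problem. $\square$

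\subsection{Fewer Decision States}

If the root is the only decision state, there are finitely many deterministic policies and verification is decidable. With one more decision state, verification already contains the Positivity problem, which asks whether all terms of a rational linear recurrence are nonnegative. \citet{ow} proved that problem decidable up to order five, and related order six to open questions in Diophantine approximation.

\textbf{Proposition 3 (Two decision states).} For any two distinct rational discount factors in $(0,1]$, Positivity reduces in polynomial time to exact verification in stochastic two-objective models with two binary decision states.

\emph{Proof.} Delete the passive action at $r_0$ in Theorem~\ref{thm:realize}. The positive part disappears from (8), and the same proof establishes (5) for the recurrence (4) without its positive part. Every rational linear recurrence has this form, with the $b_n$ setting its initial terms. Use the readouts $0$ and $-x_{n-1}$. The action with readout zero is an exact menu if and only if $x_n\ge0$ for all $n$. $\square$

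\section{Conclusion}

In finite stochastic models with an unbounded horizon, exact menu verification for a fixed list of rational discount factors is decidable precisely when the factors are equal. When they differ, the weights determine the time of a preference reversal, and a single recurring binary decision turns that time into the length of an arbitrary computation. Each weighted problem remains solvable and the loss remains approximable, but no algorithm certifies every lossless menu or decides equality of frontiers. Two boundary cases remain open: deterministic graphs with many objectives and arbitrary rational discount factors, and stochastic models with only one decision state besides the root.

\end{document}
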